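# The price of underestimating the noise level in parameter choice for Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hämarik, Palm and Raus gave a family of parameter choice rules that remain convergent when the noise level is underestimated by a bounded factor τ. We ask how the worst-case error depends on τ, and which dependence is best possible. We treat their subfamily $q=3/2$ and compact operators whose consecutive singular values have bounded ratios. For solutions of exact Hölder smoothness, the logarithm of the error ratio has order $\tau^2$, or order $\tau^{2/3}$ in the boundary case $s=0$. Convergence therefore breaks down at logarithmic underestimation. We find the exact constant if $k\ge 3s/4$ and the ratios of the singular values tend to one. We then construct a rule with any prescribed unbounded growth in τ on these solutions. No method with that growth has a better order of accuracy on Hölder source sets. The new rule matches the convergence rates of the old ones with only power growth in τ.

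*MSC:* 65J20, 47A52. *Keywords:* ill-posed problem, Tikhonov regularization, inexact noise level, parameter choice.

## 1. Introduction

Let $A$ be a compact linear operator between real Hilbert spaces $H$ and $F$, and let $u_*\ne0$ be the minimum-norm solution of $Au=f$. Let $Av_n=\sigma_nw_n$ be the singular system of $A$. We assume
$$1=\sigma_1\ge\sigma_2\ge\dots>0,\qquad \inf_n\sigma_{n+1}/\sigma_n>0. \tag{1}$$
The last condition admits power and exponential decay. It is needed only for lower error bounds.

The Tikhonov approximation from noisy data $\tilde f$ is $u_\alpha=(\alpha I+A^*A)^{-1}A^*\tilde f$. A superscript $+$ marks quantities computed from $f$ instead of $\tilde f$. A parameter choice rule is given a supposed noise level δ, whereas in fact only
$$\|\tilde f-f\|\le\varepsilon=\tau\delta,\qquad \tau\ge1.$$

Put $B_\alpha=\sqrt\alpha(\alpha I+AA^*)^{-1/2}$, $D_\alpha=AA^*(\alpha I+AA^*)^{-1}$ and
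$$\Phi_j(\alpha)=\|D_\alpha^jB_\alpha(Au_\alpha-\tilde f)\|^2 .$$
Hämarik, Palm and Raus [1] introduced a family of rules with parameters $q,k,s$ and analysed the case $q=3/2$. After their Eq. (5) is cubed, the version intended for inexact noise levels reads as follows.

**Rule R′.** *Let $2k>s\ge0$ and $b>0$. Put $l=3s/4$ and $\nu=6k-4l+3$. Take for $\alpha(\delta)$ the largest solution of*
$$(1+\alpha)^\nu Q(\alpha)=b^3\delta^2,\qquad Q:=\Phi_k^3/\Phi_l^2 . \tag{2}$$

For any rule we write
$$W(\delta,\varepsilon)=\sup_{\|\tilde f-f\|\le\varepsilon}\|u_{\alpha(\delta)}-u_*\|,\qquad E(\varepsilon)=\inf_{0<\alpha\le1}\Big\{\|u_\alpha^+-u_*\|+\frac{\varepsilon}{2\sqrt\alpha}\Big\}.$$
A quasi-optimal rule that knows ε has error $O(E(\varepsilon))$. The following property is called *stability*.

**Theorem 1** ([1, Theorem 4]). *For Rule R′ and fixed τ, $W(\delta,\tau\delta)\to0$ as $\delta\to0$.*

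This theorem does not say how the error depends on τ, while the average error ratios of these rules in [1, Table 3] reach $10^7$. We therefore ask: *how fast does $W/E(\varepsilon)$ grow with τ, and can this growth be avoided?*

**Definition 1.** Let $P_\lambda$ be the orthoprojector onto the closed span of the $v_n$ with $\sigma_n^2\le\lambda$. The solution has *exact smoothness* $p\in(0,2)$ if $\|P_\lambda u_*\|^2\asymp\lambda^p$ for $0<\lambda\le1$. It has exact smoothness $2$ if $u_*\in\mathcal R(A^*A)$. For $0<p\le2$ and $\rho\ge2$ put
$$M_{p,\rho}=\{u=(A^*A)^{p/2}v:\ \|v\|\le\rho,\ \|Au\|\ge1/\rho\},\qquad W_p(\delta)=\sup_{u_*\in M_{p,\rho}}W(\delta,\delta).$$

Under (1) we prove the following.

1. For Rule R′ and solutions of exact smoothness, $\ln(W/E(\varepsilon))\asymp\tau^2$ if $s>0$, and $\asymp\tau^{2/3}$ if $s=0$. We find the constant when $k\ge l$ and $\sigma_{n+1}/\sigma_n\to1$ (Theorem 2).
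2. With a correct noise level, Rule R′ has $W_p(\delta)\asymp\delta^{p/(p+1+\omega(2-p))}$ with an explicit $\omega>0$ (Theorem 3).
3. For each continuous, strictly increasing, unbounded $g\ge1$, a new rule has $W\lesssim g(2\tau)E(\varepsilon)$ on solutions of exact smoothness. Among all methods with such a bound, it has the best order of $W_p(\delta)$ for every $p<2$ and large ρ (Theorems 4 and 5).

For example, let $k=2$ and $s=2/3$, as in the experiments of [1]. Then the growth $\exp(c\tau^2)$ can be replaced by $\tau^{7/30}$ without changing the order of any $W_p$.

Stability was proved by Raus [2] for rule R1′, which is essentially the case $k=l$, and in [3] for the balancing principle. The rules of Hämarik and Raus [4,5] also converge for bounded τ, and error estimates for them are given there. Behrens et al. [6] obtain the factor $(\tau^{1/2}+\tau^{-1/2})/2$ for an a priori choice, which requires a known source set with $p=1$. Rules that ignore δ cannot converge for all data [7], and their analysis restricts the noise [8]. We impose no such restriction. We know of no earlier lower bound for the growth in τ of the stable rules, nor of an earlier determination of the optimal trade-off.

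Constants in $\lesssim$ and $\asymp$ may depend on $A$, the rule, $p$ and ρ. In the case of exact smoothness they may also depend on $u_*$. They never depend on $\delta,\varepsilon,\alpha$ or $\tilde f$. Throughout, ε is sufficiently small.

## 2. Motivation and auxiliary estimates

Let μ be the spectral measure of $\tilde f$ with respect to $AA^*$. Then
$$\Phi_j(\alpha)=\int K_j(\lambda/\alpha)\,d\mu(\lambda),\qquad K_j(x)=\frac{x^{2j}}{(1+x)^{2j+3}},$$
and for $j>0$
$$I_j:=\int_0^\infty K_j(x)\frac{dx}{x}=\frac1{2j(j+1)(2j+1)}.$$
We set
$$(r,\gamma)=\begin{cases}(1,\ I_l^2/I_k^3),&s>0,\\ (3,\ (3I_k)^{-3}),&s=0,\end{cases}\qquad \theta=b^3\gamma,\qquad \Lambda=(\tau^2/\theta)^{1/r}. \tag{3}$$

The idea behind Theorem 2 is simplest for $s>0$. Noise with energy $\theta\delta^2$ per unit of $\ln\lambda$ keeps $Q$ at the level $b^3\delta^2$. The available energy $\tau^2\delta^2$ covers about Λ such units. So the noise can lower the largest solution of (2) by a factor of about $e^{-\Lambda}$. Section 3 shows that, for $k\ge l$, no other distribution of the noise does asymptotically more.

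Write $m=\Phi_0^{1/2}$ for the modified discrepancy and $z(\alpha)=\|u_\alpha^+-u_*\|$. Both are nondecreasing in α. The function $\Phi_j$ is nonincreasing in $j$, and $\alpha^{-3}\Phi_j(\alpha)$ is nonincreasing in α. Moreover,
$$|\Phi_j^{1/2}-(\Phi_j^+)^{1/2}|\le\varepsilon,\qquad \|u_\alpha-u_*\|\le z(\alpha)+\frac{\varepsilon}{2\sqrt\alpha}. \tag{4}$$
Hölder's inequality and the monotonicity in $j$ give, as in [1, Lemma 1],
$$Q\le\Phi_{3k-2l},\qquad\text{and}\qquad Q\ge\Phi_k\ \text{ if } k\le l. \tag{5}$$

The first lemma is standard in the theory of the modified discrepancy principle (cf. [9]).

**Lemma 1.** *We have $m^+(\alpha)\le\sqrt\alpha\,z(\alpha)$ and $z(\alpha)\le2E(m^+(\alpha))$. For $\eta>0$ let $\beta_\eta$ be the largest $\beta\in(0,1]$ with $m^+(\beta)\le\eta$. Then $z(\beta_\eta)\le2E(\eta)$ and $\eta/\sqrt{\beta_\eta}\le2E(\eta)$.*

**Proof.** The first inequality follows from $\|B_\alpha A\|\le\sqrt\alpha$. For $\beta<\alpha$,
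$$\frac{(\alpha-\beta)\sqrt\lambda}{(\alpha+\lambda)(\beta+\lambda)}\le\frac1{\sqrt\beta}\Big(\frac{\alpha}{\alpha+\lambda}\Big)^{3/2}.$$
Hence $z(\alpha)\le z(\beta)+m^+(\alpha)/\sqrt\beta$. This also holds for $\beta\ge\alpha$, which proves both bounds for $z$.

Finally, $\eta/\sqrt{\beta_\eta}\le\eta/\sqrt\beta$ for $\beta\le\beta_\eta$. If $\beta_\eta<\beta\le1$, then $m^+(\beta_\eta)=\eta$ and $\eta/\sqrt{\beta_\eta}\le z(\beta_\eta)\le z(\beta)$. □

**Lemma 2.** *Let $u_*$ belong to $M_{p,\rho}$ or have exact smoothness $p$. For fixed $j\ge0$, $0<\alpha\le1$ and bounded η,*
$$z(\alpha)\lesssim\alpha^{p/2},\qquad E(\eta)\lesssim\eta^{p/(p+1)},\qquad \Phi_j^+(\alpha)\gtrsim\alpha^3 .$$
*In the case of exact smoothness, $\Phi_j^+(\alpha)\asymp\alpha^{p+1}$ and $E(\eta)\asymp\eta^{p/(p+1)}$. In both cases (2) has a largest solution $\alpha(\delta)<1$, and the left side of (2) exceeds $b^3\delta^2$ for all $\alpha>\alpha(\delta)$.*

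**Proof.** Under a source condition the bound for $z$ is classical. For exact smoothness $p<2$ it follows from
$$z(\alpha)^2\le\|P_\alpha u_*\|^2+\sum_{i\ge0}4^{-i}\|P_{2^{i+1}\alpha}u_*\|^2.$$
The upper bound for $E$ is a consequence. Since $\lambda\le1$ on the spectrum, for all $\alpha>0$
$$\alpha^3(1+\alpha)^{-2j-3}\|(AA^*)^j\tilde f\|^2\le\Phi_j(\alpha)\le(1+\alpha)^{-2j}\|\tilde f\|^2, \tag{6}$$
and likewise for $f$. The moment inequality gives $\|(AA^*)^jf\|\ge\|f\|^{2j+1}\|u_*\|^{-2j}\gtrsim1$. This proves $\Phi_j^+\gtrsim\alpha^3$.

Lemma 1 gives $\Phi_j^+\le\alpha z^2\lesssim\alpha^{p+1}$. For exact smoothness $p<2$, a small fixed $c>0$ satisfies $\|(P_\alpha-P_{c\alpha})u_*\|^2\gtrsim\alpha^p$. This spectral band alone contributes $\gtrsim\alpha^{p+1}$ to $\Phi_j^+$. Thus $\Phi_j^+\asymp\alpha^{p+1}$ for every exact smoothness $p\le2$. Then $z\ge m^+/\sqrt\alpha\gtrsim\alpha^{p/2}$, which gives the lower bound for $E$.

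By (6), the left side of (2) is $\gtrsim\alpha^9(1+\alpha)^{-6}$ for small ε. By (5) and dominated convergence, it tends to $0$ as $\alpha\to0$. The last assertions follow by continuity. □

## 3. A lower bound for the largest solution

For $j>0$ put $G_j=\Phi_j/I_j$, and let $N(\alpha)=\int_0^\alpha G_k(\beta)\,d\beta/\beta$. Then
$$N(\alpha)=\int_{\lambda>0}\Psi(\lambda/\alpha)\,d\mu(\lambda),\qquad \Psi(x)=\frac1{I_k}\int_x^\infty K_k(t)\frac{dt}t\le\min\Big\{1,\frac{x^{-3}}{3I_k}\Big\}.$$
In particular $\Psi\le1$ and $\Psi\lesssim K_0$, so
$$N(\alpha)^{1/2}\le\varepsilon+Cm^+(\alpha). \tag{7}$$

**Lemma 3.** *Let $k\ge l$. Suppose $Q\ge\Delta^2>0$ on $[\alpha_1,\alpha_1e^L]$. Then*
$$N(\alpha_1e^L)\ge(1-o(1))\,\gamma\Delta^2L^r\qquad(L\to\infty),$$
*where the term $o(1)$ depends only on $k,l,L$.*

**Proof.** Rescale the data so that $\gamma\Delta^2=1$.

*Case $l>0$.* The hypothesis says that $G_k^3\ge G_l^2$ on the interval. For $l=k$ the claim is immediate, so let $l<k$. Let π be the beta distribution on $(0,1)$ with parameters $2l$ and $2k-2l$. The Mellin transform of $K_j/I_j$ is
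$$\int_0^\infty x^{it}\,\frac{K_j(x)}{I_j}\frac{dx}x=\frac{\Gamma(2j+it)\Gamma(3-it)}{\Gamma(2j)\Gamma(3)}.$$
The quotient of these transforms for $j=l$ and $j=k$ equals $\int y^{it}d\pi(y)$. Therefore
$$G_l(\alpha)=\int_0^1G_k(\alpha y)\,d\pi(y). \tag{8}$$

Put $h=I_k/I_l<1$. From $\Phi_l\ge\Phi_k$ we get $G_l\ge hG_k$, and hence $G_l\ge h^3$ on the interval. By convexity,
$$(1-t^{2/3})_+\le\vartheta(1-t)_+\quad\text{for }t\ge h^3,\qquad \vartheta:=\frac{1-h^2}{1-h^3}<1.$$
Let $\phi(x)=(1-G_k(\alpha_1e^x))_+\in[0,1]$. For $0\le x\le L$, the last inequality and (8) give
$$\phi(x)\le\vartheta\,(1-G_l(\alpha_1e^x))_+\le\vartheta\int_0^1\phi(x+\ln y)\,d\pi(y).$$
Integration over $[0,L]$ yields
$$\int_0^L\phi\le\vartheta\Big(\int_0^L\phi+\int_0^1|\ln y|\,d\pi(y)\Big).$$
Thus $\int_0^L\phi\le C(k,l)$, and $N(\alpha_1e^L)\ge L-C(k,l)$.

*Case $l=0$.* Now the hypothesis says that $G_k\ge3\Phi_0^{2/3}$. Fix $\zeta\in(0,1)$. For large $T$ we have $K_0(x)\ge(1-\zeta)\Psi(e^Tx)$ for all $x>0$. Indeed, near $0$ use $\Psi\le1$, and elsewhere use $\Psi(x)\lesssim x^{-3}$. Hence $\Phi_0(\alpha)\ge(1-\zeta)N(\alpha e^{-T})$.

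On $[0,L]$ the increasing function $y(x)=N(\alpha_1e^x)^{1/3}$ therefore satisfies
$$y'(x)\ge(1-\zeta)\frac{y(x-T)^2}{y(x)^2}\ge(1-\zeta)\big(1+2\ln y(x-T)-2\ln y(x)\big).$$
Integrating, we obtain
$$y(L)\ge(1-\zeta)\Big(L-2T\ln\frac{y(L)}{y(-T)}\Big).$$
Since $\alpha^{-3}G_k$ is nonincreasing and $\Phi_k\ge Q$, we have
$$y(-T)^3\ge\tfrac13e^{-3T}G_k(\alpha_1)\ge9I_k^2e^{-3T}.$$
So either $y(L)\ge L$, or $y(L)\ge(1-\zeta)L-O(\ln L)$ with a constant depending only on $k$ and ζ. As ζ is arbitrary, the claim follows. □

**Lemma 4.** *Under the assumptions of Lemma 2, Rule R′ satisfies*
$$\ln(\beta_\delta/\alpha(\delta))\le C\tau^{2/r}.$$
*If $k\ge l$, then $\ln(\beta_\delta/\alpha(\delta))\le(1+o(1))\Lambda$ as $\varepsilon\to0$ and $\tau\to\infty$.*

**Proof.** We may assume $\alpha(\delta)<\beta_\delta$. On $[\alpha(\delta),\beta_\delta]$ we have $Q\ge b^3\delta^2(1+\beta_\delta)^{-\nu}$, and $\beta_\delta\lesssim\delta^{2/3}$ by Lemma 2. By (7), $N(\beta_\delta)\le(\tau+C)^2\delta^2$. For $k\ge l$, both claims now follow from Lemma 3.

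If $k<l$, put $k'=3k-2l>0$. By (5), $\Phi_{k'}$ obeys the same lower bound as $Q$. Apply (7) and Lemma 3 with $(k',k')$ in place of $(k,l)$. □

## 4. Growth of the error and convergence rates of the stable rules

**Theorem 2.** *Let $u_*$ have exact smoothness $p\in(0,2]$, and let $\varepsilon\to0$, $\tau\to\infty$. Then for Rule R′*
$$\ln\frac{W(\delta,\varepsilon)}{E(\varepsilon)}\asymp\tau^{2/r}.$$
*If in addition $k\ge3s/4$ and $\sigma_{n+1}/\sigma_n\to1$, then*
$$\ln\frac{W(\delta,\varepsilon)}{E(\varepsilon)}=(1+o(1))\frac\Lambda2=(1+o(1))\begin{cases}\dfrac{I_k^3}{2b^3I_l^2}\,\tau^2,&s>0,\\[3mm] \dfrac{3I_k}{2b}\,\tau^{2/3},&s=0.\end{cases} \tag{9}$$

**Proof.** *Step 1: upper bounds.* Suppose $C\varepsilon^2\le\alpha^{p+1}\le1$ with $C$ large. By (4) and Lemma 2, $\Phi_k\asymp\Phi_l\asymp\alpha^{p+1}$, so $Q>b^3\delta^2$. Hence $\alpha(\delta)\lesssim\varepsilon^{2/(p+1)}$ and $z(\alpha(\delta))\lesssim E(\varepsilon)$. Lemma 1 gives
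$$\frac{\varepsilon}{2\sqrt{\alpha(\delta)}}\le\tau E(\delta)\Big(\frac{\beta_\delta}{\alpha(\delta)}\Big)^{1/2}.$$
Since $\ln\tau=o(\Lambda)$, both upper bounds follow from (4) and Lemma 4.

*Step 2: construction of the data.* In Steps 2–4 we assume $k\ge l$ and $\sigma_{n+1}/\sigma_n\to1$. Fix $\zeta\in(0,1)$ and put
$$\lambda_0=(\tau^{5/3}\delta^2)^{1/(p+1)},\qquad L=(1-\zeta)\Lambda,\qquad \lambda_1=\lambda_0e^{-L},\qquad S=(1+\zeta)\theta\delta^2 .$$
Let $f_1$ be the part of $f$ with $\sigma_n^2>\lambda_0$. Then
$$\|f-f_1\|^2\le8\Phi_0^+(\lambda_0)\lesssim\lambda_0^{p+1}=o(\varepsilon^2). \tag{10}$$

Place the mass $S\,rx^{r-1}dx$ at $\lambda=\lambda_1e^x$ for $0<x<L$. Move the mass at each λ to the largest $\sigma_n^2\le\lambda$. Let $f_2$ be an element with the resulting spectral measure, and put $\tilde f=f_1+f_2$.

We have $\|f_2\|^2=SL^r\le(1-\zeta^2)\varepsilon^2$, so eventually $\|\tilde f-f\|\le\varepsilon$. The spectral supports of $f_1$ and $f_2$ are disjoint. Thus $\Phi_j=\Phi_j^{(1)}+\Phi_j^{(2)}$, where the superscripts refer to $f_1$ and $f_2$.

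*Step 3: the rule does not stop before the end of the noise band.* Each mass was moved by a factor $1+o(1)$, and $|d\ln K_j/d\ln x|\le2j+3$. Hence, uniformly in $y$,
$$\Phi_j^{(2)}(\lambda_1e^y)=(1+o(1))\,S\int_0^LK_j(e^{x-y})\,rx^{r-1}dx. \tag{11}$$
Let $T\le y\le L-T$ with $T\ge1$. Write $o_T$ for terms that tend to $0$ as $T\to\infty$, uniformly in $y$ and $L$. The integral in (11) has the following bounds.

- For $j=k$ it is at least $(1-o_T)I_kry^{r-1}$, by restriction to $|x-y|\le\sqrt T$.
- For $j=l>0$ it is at most $I_l$.
- For $j=l=0$ it is at most $(1+o_T)y^3$, because $K_0(e^t)\le\min\{1,e^{-3t}\}$.

For both values of $r$ we obtain $Q^{(2)}\ge(1-o_T-o(1))S/\gamma$, where $S/\gamma=(1+\zeta)b^3\delta^2$.

For these α we have $\lambda/\alpha\ge e^T$ on the support of $f_1$. Thus $\Phi_k^{(1)}\ge(1+e^{-T})^{-2k}\Phi_l^{(1)}$. Since $\Phi_k^{(2)}\le\Phi_l^{(2)}$, it follows that
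$$Q=\Phi_k\Big(\frac{\Phi_k}{\Phi_l}\Big)^2\ge(1+e^{-T})^{-4k}Q^{(2)}.$$
Fix $T$ so large that eventually $Q>b^3\delta^2$ on $[\lambda_1e^T,\lambda_0e^{-T}]$.

Next consider $\lambda_0e^{-T}\le\alpha\le1$. By (10) and Lemma 2, $\Phi_k^{(1)}(\alpha)\gtrsim\alpha^{p+1}$ for $C\lambda_0\le\alpha\le1$ with $C$ large. This bound extends down to $\lambda_0e^{-T}$ because $\alpha^{-3}\Phi_k^{(1)}$ is nonincreasing. Also $\Phi_l\lesssim\alpha^{p+1}+\varepsilon^2$. Therefore
$$Q(\alpha)\gtrsim\min\{\alpha^{p+1},\ \alpha^{3(p+1)}\varepsilon^{-4}\}\gtrsim\tau\delta^2 .$$
As $\tau\to\infty$ and $\alpha(\delta)<1$, we conclude that eventually $\alpha(\delta)<\alpha_1:=\lambda_1e^T$.

*Step 4: the error.* The mass coming from $T\le x\le T+1$ is at least $S$. It lies at points $\lambda\asymp\alpha_1$ with $\lambda\le3\alpha_1$. Since $\lambda_0\le\varepsilon^{2/(p+1)}$,
$$\|P_{3\alpha_1}u_{\alpha(\delta)}\|\gtrsim\frac\delta{\sqrt{\alpha_1}}\gtrsim\tau^{-1}e^{L/2}E(\varepsilon),\qquad \|P_{3\alpha_1}u_*\|\le2z(3\alpha_1)\lesssim E(\varepsilon).$$
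Hence $\ln(W/E(\varepsilon))\ge(1-\zeta-o(1))\Lambda/2$. As ζ is arbitrary, (9) follows.

*Step 5: the remaining lower bounds.* Let $k\ge l$ and assume only (1). The masses are then moved by bounded factors, so (11) holds up to bounded factors. Take $S=C\delta^2$ with $C$ large, and define $L$ by $SL^r=\varepsilon^2/2$. Steps 2–4 then give $\ln(W/E(\varepsilon))\gtrsim L\asymp\tau^{2/r}$.

If $k<l$, use the data constructed for the pair $(k,k)$. By (5) they satisfy $Q\ge\Phi_k>b^3\delta^2$ on $[\alpha_1,1]$, and Step 4 applies. □

**Corollary 1.** *Let $u_*$ have exact smoothness $p$, and let $\tau^2=t\,\ln^r(1/\delta)$ with fixed $t>0$. As $\delta\to0$, Rule R′ has $W\to0$ for small $t$ and $W\to\infty$ for large $t$. Under the additional assumptions of Theorem 2, $W\to0$ for $t<t_*$ and $W\to\infty$ for $t>t_*$, where*
$$t_*=\theta\Big(\frac{2p}{p+1}\Big)^r.$$

**Proof.** Insert $\ln E(\varepsilon)=-(\frac p{p+1}+o(1))\ln\frac1\delta$ and $\Lambda=(t/\theta)^{1/r}\ln\frac1\delta$ into Theorem 2. □

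We next determine what Rule R′ loses when the noise level is correct. The interpolation step below is of a kind used for heuristic rules, cf. [8].

**Theorem 3.** *For Rule R′, $0<p\le2$ and $\rho\ge2$,*
$$W_p(\delta)\asymp\delta^{\frac p{p+1+\omega(2-p)}},\qquad \omega=\frac{\max\{2k,\ 6k-3s\}}{2k+3}.$$

**Proof.** Put $l'=\min\{k,l\}$, so that $\omega=(6k-4l')/(2k+3)$.

*Upper bound.* Let $\alpha=\alpha(\delta)$. Lemmas 1, 2 and 4 with $\tau=1$ give $\delta/\sqrt\alpha\lesssim\delta^{p/(p+1)}$. It remains to estimate $z(\alpha)$.

Put $X=\Phi_k^+(\alpha)$, so that $X\gtrsim\alpha^3$. Since $K_{-(p+1)/2}(x)\le x^{-(p+1)}$, the source condition gives
$$\int K_{-(p+1)/2}(\lambda/\alpha)\,d\mu^+(\lambda)\le\rho^2\alpha^{p+1}\lesssim X^{(p+1)/3}.$$
Hölder's inequality between the indices $-(p+1)/2$ and $k$ yields
$$\Phi_j^+(\alpha)\lesssim X^{1-(k-j)\chi}\quad(0\le j\le k),\qquad \chi=\frac{2(2-p)}{3(2k+p+1)}. \tag{12}$$
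Equation (2) implies $\Phi_k^3\le b^3\delta^2\Phi_{l'}^2$. With (4) and (12) this gives
$$X^3\lesssim\delta^2X^{2-2(k-l')\chi}+\delta^6,\qquad\text{so}\qquad X\lesssim\delta^{2/(1+2(k-l')\chi)}.$$
Now (12) with $j=0$ shows that
$$m^+(\alpha)\lesssim\delta^{\frac{1-k\chi}{1+2(k-l')\chi}}=\delta^{\frac{p+1}{p+1+\omega(2-p)}}.$$
By Lemmas 1 and 2, $z(\alpha)\lesssim m^+(\alpha)^{p/(p+1)}$, as required.

*Lower bound.* Take $u_*=v_1+\sigma_n^pv_n\in M_{p,\rho}$ with $n$ large, and $\tilde f=f$. Put
$$\lambda=\sigma_n^2,\qquad x=\lambda^{(2-p)/(2k+3)},\qquad \alpha=\lambda/x\in[\lambda,1].$$
Then $\alpha^3=\lambda^{p+1}x^{2k}$, so $\Phi_j(\alpha)\asymp\lambda^{p+1}(x^{2k}+x^{2j})$. Hence $Q(\alpha)\asymp\lambda^{p+1+\omega(2-p)}$.

Given δ, let $n$ be the first index with $\sigma_n^{p+1+\omega(2-p)}\le c\delta$, where $c$ is small and fixed. Then the left side of (2) at α is below $b^3\delta^2$, so $\alpha(\delta)\ge\alpha\ge\sigma_n^2$. The error is therefore at least $\sigma_n^p/2$. By (1), this has the stated order. □

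In particular, Rule R′ is not order-optimal on $M_{p,\rho}$ for any $p<2$.

## 5. An optimal rule with prescribed growth of the error

Let $g:[1,\infty)\to[1,\infty)$ be continuous, strictly increasing and unbounded.

**Rule S(g).** *Call $\alpha\in(0,1]$ a stopping point if either $m(\alpha)\le\delta$, or $m(\alpha)>\delta$ and*
$$\|u_\alpha-u_\beta\|\ge\frac{m(\beta)}{\sqrt\beta}\,g\Big(\frac{m(\beta)}\delta\Big)\quad\text{for some }\beta\in[\alpha,1]. \tag{13}$$
*Choose the largest stopping point $\alpha_g$. If there is none, put $\alpha_g=0$ and $u_0=\lim_{\alpha\to0}u_\alpha$.*

The set of stopping points is closed in $(0,1]$. If it is empty, the failure of (13) for $\beta=1$ bounds $\|u_\alpha\|$, so the limit $u_0$ exists. The rule uses no information on smoothness.

The comparison (13) follows the balancing principle [10], and $m(\beta)/\sqrt\beta$ is the Hanke–Raus error indicator [11]. Raus and Hämarik [12] use a similar quotient of $\|u_\alpha-u_\beta\|$ and an error indicator for a posteriori estimates. Rule QC in [1] stops when an indicator has grown by a fixed factor. In (13) the permitted factor instead depends on $m(\beta)/\delta$.

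For $0<p\le2$ put $\xi=\frac{2-p}{3(p+1)}$. For $p<2$ and small δ, define $\eta_p(\delta)\ge\delta$ as the solution of
$$\eta^{\xi}g(\eta/\delta)=1. \tag{14}$$
Then $\eta_p(\delta)\to0$ and $\eta_p(\delta)/\delta\to\infty$ as $\delta\to0$.

**Theorem 4.** *Rule S(g) has the following properties.*

(a) *For every $u_*$, $W(\delta,\varepsilon)\to0$ if $\varepsilon\to0$ and $g(2\tau)E(\varepsilon)\to0$. In particular, the rule is stable.*

(b) *If $u_*$ has exact smoothness $p\in(0,2]$, then $W(\delta,\varepsilon)\lesssim g(2\tau)E(\varepsilon)$.*

(c) *Uniformly on $M_{p,\rho}$,*
$$W(\delta,\varepsilon)\lesssim g(2\tau)\,\varepsilon^{p/(p+1)}+\eta_p(\delta)^{p/(p+1)},$$
*where the last term is omitted for $p=2$.*

**Proof.** First let $\alpha_g<\beta_\varepsilon$. No $\alpha\in(\alpha_g,\beta_\varepsilon]$ is a stopping point, and $\delta<m(\beta_\varepsilon)\le2\varepsilon$. We use the failure of (13) for $\beta=\beta_\varepsilon$ and let $\alpha\downarrow\alpha_g$. By Lemma 1,
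$$\|u_{\alpha_g}-u_{\beta_\varepsilon}\|\le\frac{2\varepsilon}{\sqrt{\beta_\varepsilon}}\,g(2\tau)\le4g(2\tau)E(\varepsilon).$$
Since $\|u_{\beta_\varepsilon}-u_*\|\le3E(\varepsilon)$, we obtain
$$\|u_{\alpha_g}-u_*\|\le7g(2\tau)E(\varepsilon). \tag{15}$$

Now let $\alpha_g\ge\beta_\varepsilon$, so that $\varepsilon/(2\sqrt{\alpha_g})\le E(\varepsilon)$. Put $\beta=\alpha_g$ if $m(\alpha_g)\le\delta$, and otherwise take β from (13). With $\eta=m^+(\beta)$, Lemma 1 gives
$$\|u_{\alpha_g}-u_*\|\le z(\beta)+E(\varepsilon)\le2E(\eta)+E(\varepsilon).$$
If $\eta\le2\varepsilon$, this is at most $5E(\varepsilon)$, and (15) holds again.

If $\eta>2\varepsilon$, then $m(\beta)>\eta/2>\delta$, so β comes from (13). The spectral representation gives
$$\|u_{\alpha_g}-u_\beta\|\le z(\beta)+\frac{\varepsilon}{2\sqrt{\alpha_g}}\le3E(\eta).$$
Thus, whenever (15) fails, there is $\beta\le1$ such that $\eta=m^+(\beta)\in(2\delta,\|f\|]$ satisfies
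$$\|u_{\alpha_g}-u_*\|\le3E(\eta),\qquad g\Big(\frac\eta{2\delta}\Big)\le\frac{6\sqrt\beta\,E(\eta)}\eta. \tag{16}$$
It remains to bound η in (16).

(a) We have $\eta\,g(\eta/(2\delta))\le6E(\|f\|)$. Since $g$ is unbounded, $\eta\to0$ as $\delta\to0$, uniformly in $\tilde f$. Hence $E(\eta)\to0$.

(b) Lemma 2 gives $\sqrt\beta\lesssim\eta^{1/(p+1)}$ and $E(\eta)\lesssim\eta^{p/(p+1)}$. Thus $g(\eta/(2\delta))\lesssim1$, so $\eta\lesssim\delta$ and $E(\eta)\lesssim E(\varepsilon)$.

(c) Lemma 2 now gives $\sqrt\beta\lesssim\eta^{1/3}$, so $\eta^\xi g(\eta/(2\delta))\le C$. For $p=2$ this means $\eta\lesssim\delta$. For $p<2$ put $\eta'=\eta/\max\{2,C^{1/\xi}\}$. Then either $\eta'\le\delta$ or $\eta'^{\,\xi}g(\eta'/\delta)\le1$. In both cases $\eta'\le\eta_p(\delta)$. □

No method, of Tikhonov type or otherwise, can improve the second term in (c) while keeping the growth in (b). The proof is a quantitative form of Bakushinskii's argument [7].

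**Theorem 5.** *Let $(\tilde f,\delta)\mapsto R(\tilde f,\delta)\in H$ be any mapping. Suppose there are $\bar u\in\mathcal R(A^*A)\setminus\{0\}$ and $C_0\ge1$ such that*
$$\|R(\tilde f,\delta)-\bar u\|\le C_0\,g(C_0\varepsilon/\delta)\,\varepsilon^{2/3}$$
*whenever $\|\tilde f-A\bar u\|\le\varepsilon$, $\delta\le\varepsilon$ and ε is small. Then for $0<p<2$, all sufficiently large ρ and all sufficiently small δ,*
$$\sup_{u\in M_{p,\rho}}\|R(Au,\delta)-u\|\gtrsim\eta_p(\delta)^{p/(p+1)}.$$

**Proof.** Put $C_1=\max\{C_0,(2C_0)^{1/\xi}\}$. Let $n$ be the first index with $\varepsilon:=\sigma_n^{p+1}\le\eta_p(\delta)/C_1$. By (1), $\varepsilon\asymp\eta_p(\delta)$, so $\varepsilon\ge\delta$ for small δ.

The element $u=\bar u+\sigma_n^pv_n$ lies in $M_{p,\rho}$ for large ρ and small δ. It satisfies $\|Au-A\bar u\|=\varepsilon$. Since $2/3=\xi+p/(p+1)$, the hypothesis and (14) give
$$\|R(Au,\delta)-\bar u\|\le C_0\,g(\eta_p/\delta)\,(\eta_p/C_1)^\xi\,\varepsilon^{p/(p+1)}\le\tfrac12\varepsilon^{p/(p+1)}.$$
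But $\|u-\bar u\|=\varepsilon^{p/(p+1)}$. Hence $\|R(Au,\delta)-u\|\ge\frac12\varepsilon^{p/(p+1)}$. □

For $g(t)=t^a$, Eq. (14) gives
$$\eta_p(\delta)^{p/(p+1)}=\delta^{\frac p{p+1+(2-p)/(3a)}}.$$
Comparison with Theorem 3 yields the following.

**Corollary 2.** *Given Rule R′, put $a=1/(3\omega)$. Rule S($t^a$) attains the rate of Rule R′ on every $M_{p,\rho}$, $0<p\le2$. On solutions of exact smoothness $p$ it satisfies $W\lesssim\tau^aE(\varepsilon)$. It therefore converges on them whenever $\delta\to0$ and $\tau=o(\delta^{-p/(p+a(p+1))})$.*

Any $a>1/(3\omega)$ improves on Rule R′ both in the growth with τ and in the rates for $p<2$. The choice $g(t)=e^{\sqrt t}$ gives $\eta_p(\delta)\asymp\delta\ln^2(1/\delta)$. The resulting rule is order-optimal up to logarithms, and its error still grows more slowly with τ than that of any Rule R′.

## 6. Comparison with published numerical results

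The experiments in [1] use $s=2/3$ and multiples $b$ of $b_{k,s}=(2k-s)^{2k-s}/(2k-s+1)^{2k-s+1}$. The table lists θ from (3) and $a$ from Corollary 2. Its last two columns are the average error ratios for the unsmoothed solutions in [1, Table 3].

| $k$ | $b/b_{k,s}$ | θ | $a$ | τ = 16 | τ = 64 |
|---|---|---|---|---|---|
| 2 | 0.25 | 0.334 | 7/30 | 1e3 | 4e7 |
| 8 | 0.05 | 2.56 | 19/138 | 25.3 | 823 |
| 2 | 0.5 | 2.67 | 7/30 | 24.5 | 1e4 |
| 8 | 0.1 | 20.5 | 19/138 | 2.20 | 77.1 |
| 8 | 0.5 | 2557 | 19/138 | 1.38 | 1.58 |

These averages concern random noise and finite matrices, so Theorem 2 does not predict their values. Still, θ orders the five rules as the experiments do, except for the nearly tied pair at τ = 64. We have not tested Rule S(g) numerically.

## 7. Conclusion

Under (1), on solutions of exact smoothness, the stable rules with $q=3/2$ tolerate only logarithmic underestimation in the worst case. The threshold has order $\ln^{1/2}(1/\delta)$ for $s>0$ and $\ln^{3/2}(1/\delta)$ for $s=0$. These rules also lose order-optimality for $p<2$ when the noise level is correct. Rule S(g) obtains power growth in τ for the same loss, and Eq. (14) describes the optimal trade-off for every growth function $g$.

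We have not treated the rules with $q>3/2$. The exact constant in Theorem 2 remains open for $s/2<k<3s/4$ and for exponentially decaying singular values.

## References

[1] U. Hämarik, R. Palm, T. Raus, A family of rules for parameter choice in Tikhonov regularization of ill-posed problems with inexact noise level, J. Comput. Appl. Math. 236 (2012) 2146–2157.

[2] T. Raus, About regularization parameter choice in case of approximately given error bounds of data, Acta Comment. Univ. Tartu. 937 (1992) 77–89.

[3] U. Hämarik, T. Raus, About the balancing principle for choice of the regularization parameter, Numer. Funct. Anal. Optim. 30 (2009) 951–970.

[4] U. Hämarik, T. Raus, On the choice of the regularization parameter for solving self-adjoint ill-posed problems with the approximately given noise level of data, Proc. Estonian Acad. Sci. Phys. Math. 53 (2004) 77–83.

[5] U. Hämarik, T. Raus, On the choice of the regularization parameter in ill-posed problems with approximately given noise level of data, J. Inverse Ill-Posed Probl. 14 (2006) 251–266.

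[6] A. Behrens, M. Iske, M. Jiang, P. Maass, S. Neumayer, A remark on an error analysis for classical and learned Tikhonov regularization schemes, arXiv:2604.00759 (2026).

[7] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, Comput. Math. Math. Phys. 24 (4) (1984) 181–182.

[8] S. Kindermann, Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems, Electron. Trans. Numer. Anal. 38 (2011) 233–257.

[9] T. Raus, U. Hämarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, J. Inverse Ill-Posed Probl. 15 (2007) 419–439.

[10] P. Mathé, The Lepskii principle revisited, Inverse Problems 22 (2006) L11–L15.

[11] M. Hanke, T. Raus, A general heuristic for choosing the regularization parameter in ill-posed problems, SIAM J. Sci. Comput. 17 (1996) 956–972.

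[12] T. Raus, U. Hämarik, Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function, arXiv:1708.02149 (2017).
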